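# How Far Can a Size–Weight Frontier Be Learned?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Historical tasks can be used to decide how much synthetic data a confidence set may absorb. Existing methods compare candidate sets with reference sets built from the $N$ real observations of each task, so they never become more precise than those references. We determine how far calibration can go. With $J$ historical tasks, let $L=\min\{N,\log J\}$. For a response distribution on $d$ categories, a simulator that is as accurate as $\kappa$ real observations on most tasks can be certified to be worth order $\min\{\kappa,W\}$ observations, and no more, where
$$W=NL\cdot\min\{d,\sqrt{dL},N\}.$$
A size–weight frontier learned from signed coverage proxies attains this bound without knowing $\kappa$. We also prove a ceiling of order $N^2L$ observations that holds for every parameter and every sample space. With unlimited tasks the ceiling is $N^3$, and it is attained.

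## 1 Introduction

A simulator such as a large language model can supply unlimited synthetic responses to a survey question. Adding them to a small real sample narrows a confidence set, but simulator bias can destroy its coverage. Huang and Wang (2026) describe this trade-off by a *size–weight frontier*, which records how many synthetic observations $k$ can be used at each weight $\lambda$. They learn the frontier from historical tasks, by counting how often an augmented set contains a reference set built from real data.

Their theorem shows that the learned frontier is safe. It does not say how close that frontier comes to the oracle frontier. In fact the gap can be arbitrarily large, because a set that contains a reference cannot be smaller than the reference, however good the simulator is. This leads to our question:

> *With $J$ historical tasks and $N$ real observations on each, how much synthetic information can any valid method use?*

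**Main contributions.** Let $L=N\wedge\log J$.

1. For the response distribution on $d$ categories, we replace containment by a *signed* proxy, which is uninformative on a single task but accurate on average. The resulting frontier has uniform coverage. It reaches effective size $\lambda k$ of order $\kappa\wedge W$, where $\kappa$ measures the simulator's accuracy and $W=NL\min\{d,\sqrt{dL},N\}$ (Theorem 1).
2. For every parameter and sample space, we show that no valid procedure can guarantee more precision than the plug-in estimator based on order $N^2L$ real observations (Theorem 2).
3. We prove that the learned frontier is minimax optimal among all valid procedures, up to constants depending only on the confidence level (Theorem 3). This also shows that the ceiling $N^2L$ is sharp.

**Related work.** Huang, Wu and Wang (2025), Iyengar, Lin and Wang (2025) and Tan and Zrnic (2026) also calibrate simulators on historical tasks. Their general methods pass through a confidence set for each historical task.

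For binary responses, it is known that pooling tasks improves the resolution from $N^{-1/2}$ to $(NL)^{-1/2}$. See Tian, Kong and Valiant (2017) and Vinayak et al. (2019) for mixing distributions. Closest to our work, Lin et al. (2026) treat the fraction of tasks above a threshold. Our rate for $d=2$ is this known resolution. For bounded $J$, it is the uniformity testing rate of Paninski (2008). The joint dependence on $(N,J,d)$ is, to our knowledge, new, and it is not the product of these two special cases. Other work on many distributions with few samples each asks different questions: whether all are close to a reference or all are far (Aliakbarpour and Silwal, 2019), or whether their average is close (Garg et al., 2023).

We borrow three ideas. The first is unbiased estimation of approximating polynomials (Cai and Low, 2011; Wu and Yang, 2016). The second is the reduction of a known distribution to the uniform one (Diakonikolas and Kane, 2016; Goldreich, 2016). The third is Zhandry's (2012) observation that sampling from an empirical distribution on $m$ points depends polynomially on $1/m$. He used it to prove a cubic bound for quantum queries, and the case $L=N$ of Theorem 2 is a statistical counterpart of that bound. Finite $J$ requires a further argument in the complex plane.

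**Notation.** We write $[k]=\{1,\dots,k\}$, $a\wedge b=\min\{a,b\}$ and $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on the miscoverage level $\alpha$. Functionals and procedures are assumed measurable.

## 2 Problem Setup

### 2.1 A Motivating Example

Suppose each survey question has $d$ possible answers, and we want a 90% confidence set for the distribution of human answers. With $m$ real responses, the attainable TV radius has order $1\wedge\sqrt{d/m}$ (Han, Jiao and Weissman, 2015).

Now suppose the simulator is exact on 95% of questions and arbitrary on the rest. An oracle who knows this can use unlimited synthetic data, and its sets shrink to a point. Containment of the usual reference sets stops at radius $\sqrt{d/N}$, for every $J$. We ask how much of this gap can be closed.

### 2.2 Weighted Synthetic Augmentation

A task is a pair $(P,Q)$ of real and synthetic distributions, drawn from a population $\Pi$. Its parameter is $T(P)$, where $T$ is defined on all distributions. We observe $J\ge3$ independent historical tasks with $N\ge2$ real observations each. An independent target task has $n\le N/2$ real observations. Synthetic observations can be drawn for every task, and all observations are independent given the tasks.

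A configuration $(\lambda,k)$ gives weight $\lambda$ to each of $k$ synthetic observations. Let $p_n(\lambda,k)$ be the coverage probability of the resulting set, averaged over the task and its data. Fix a finite grid $\Lambda\subset(0,1]$ and a budget $K$. The oracle frontier of Huang and Wang (2026) is
$$k^*(\lambda)=\max\big\{0\le k\le K:\ p_n(\lambda',i)\ge1-\alpha\ \text{ for all }\lambda'\in\Lambda\cap(0,\lambda],\ i\in[k]\big\}.\tag{1}$$

Throughout, $\alpha\in(0,1/10]$. Except in Section 4.1, responses lie in $[d]$ with $d\ge2$, and $T(P)=P$. Given real observations $X_i$ and synthetic observations $Y_i$, our candidate set is the TV ball with center and radius
$$\widehat P_{\lambda,k}=\frac{\sum_{i\le n}\delta_{X_i}+\lambda\sum_{i\le k}\delta_{Y_i}}{n+\lambda k},\qquad r_{\lambda,k}=A_0\sqrt{\frac d{n+\lambda k}}.\tag{2}$$
The constant $A_0$ is fixed in Section 3. If $n=k=0$, the set is the whole simplex. The image of this ball is a confidence set for any other parameter.

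### 2.3 The Minimax Benchmark

We compare against all procedures, whether or not they use a frontier.

**Definition 1 (Validity).** A procedure maps the historical and target data to a set $\widehat I$. It may be randomized and may know every synthetic distribution exactly. It is *valid* if $\mathbb P(T(P)\in\widehat I)\ge1-\alpha$ under every population $\Pi$.

The empirical distribution of $\kappa$ real observations has mean squared Euclidean error at most $1/\kappa$. For $\kappa\in[1,\infty]$, we therefore let $\mathcal F(\kappa)$ be the class of populations with
$$\Pi\big(\|P-Q\|_2^2\le1/\kappa\big)\ge1-\alpha/2.$$

**Definition 2 (Minimax diameter).** Let $\rho^*$ be the infimum of all $\rho$ for which some valid procedure satisfies $\mathbb P(\operatorname{diam}_{\mathrm{TV}}\widehat I\le\rho)\ge1-\alpha$ under every $\Pi\in\mathcal F(\kappa)$.

**Remark 1 (Exceptional tasks).** Because coverage is marginal over tasks, the oracle frontier tolerates a small fraction of tasks on which the simulator fails. A method that tracks the oracle must tolerate them too. Our lower bounds use this feature of $\mathcal F(\kappa)$.

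## 3 Learning the Size–Weight Frontier

Recall that $W=NL\min\{d,\sqrt{dL},N\}$. Thus $W\ge N$ and
$$\frac dW=\max\Big\{\frac1{NL},\ \frac{\sqrt d}{NL^{3/2}},\ \frac d{N^2L}\Big\}.\tag{3}$$

A containment proxy takes values in $\{0,1\}$. Calibration, however, uses only the average of the proxy over $J$ tasks. That average still concentrates if the proxy takes positive and negative values as large as $J^{1/4}$. The next lemma exploits this freedom.

**Lemma 1 (Signed coverage proxy).** For each $\eta\in(0,1)$ there are constants $C_\eta\ge1$ and $J_\eta$ with the following property. Let $J\ge J_\eta$, let $P_0$ be a distribution on $[d]$, and let $r^2\ge C_\eta d/W$. There is a randomized statistic $h_{P_0,r}$ of $\lceil N/2\rceil$ observations such that $|h_{P_0,r}|\le J^{1/4}$ and, for every $P$,
$$\Big(1-\frac{C_\eta d\,\|P-P_0\|_2^2}{r^2}\Big)_+-\eta\ \le\ \mathbb E_Ph_{P_0,r}\ \le\ \mathbf 1\{\mathrm{TV}(P,P_0)\le r\}+\eta.$$

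*Proof.* See Appendix A.1. ∎

The construction is explicit. We would like to estimate a sharply peaked polynomial in $e^{-b\Delta}$, where $\Delta$ is a Hellinger-type squared distance from $P$ to $P_0$. The square roots in $\Delta$ prevent unbiased estimation. We therefore give each square root a random sign, with probabilities chosen so that the branch point cancels. The randomized distance is at least $\Delta$ and has mean at most $8\Delta$. Its Laplace transform has an unbiased estimator whose variance can be bounded uniformly in $P$.

Set $\eta=\alpha/10$ and $A_0^2=2C_\eta/\eta$.

**Algorithm 1 (Learning the frontier with signed proxies).**

1. For each historical task and each $(\lambda,k)\in\Lambda\times[K]$, form the ball (2) from the first $n$ real and $k$ synthetic observations.
2. If $\lambda k\le W$, evaluate the proxy of Lemma 1 for this ball on the last $\lceil N/2\rceil$ real observations. Otherwise set the proxy to zero.
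3. Let $\widehat p_n(\lambda,k)$ be the average proxy over the $J$ tasks.
4. Return $\widehat k$, defined by (1) with the condition $p_n\ge1-\alpha$ replaced by $\widehat p_n\ge1-\alpha+2\eta$.

**Theorem 1 (Uniform coverage and reach).** Let $\delta\in(0,1)$. Suppose $J\ge J_\eta$ and $\sqrt J\ge2\eta^{-2}\log(2K|\Lambda|/\delta)$. Under any population $\Pi$, both statements below hold with probability at least $1-\delta$.

(i) $p_n(\lambda,k)\ge1-\alpha$ for all $\lambda\in\Lambda$ and $0\le k\le\widehat k(\lambda)$.

(ii) If $\Pi\in\mathcal F(\kappa)$, then
$$\widehat k(\lambda)\ge K\wedge\Big\lfloor\frac{\kappa\wedge W}\lambda\Big\rfloor\qquad\text{for all }\lambda\in\Lambda.$$

*Proof.* See Appendix A.2. ∎

Part (i) allows a configuration to be chosen after calibration. Part (ii) guarantees an effective size of about $\kappa\wedge W$ at every weight, unless the budget binds first. The algorithm does not use $\kappa$.

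## 4 Limits of Calibration

### 4.1 A Ceiling for Every Parameter

In this subsection the sample space is any standard Borel space and $T$ is arbitrary. For $\varepsilon\in(0,1)$, put
$$\ell=N\wedge\big\lceil\log\{(J+1)/\varepsilon\}\big\rceil.\tag{4}$$
For fixed $\varepsilon$, this has the same order as $L$.

**Theorem 2 (Universal ceiling).** Fix a distribution $Q$ and an integer $M\ge40N^2\ell/\varepsilon$. There is a population $\Pi$, with synthetic distribution $Q$ on every task and $\Pi(P=Q)\ge1-\varepsilon$, for which the following holds for every $T$ and every valid procedure.

Draw the historical tasks from $\Pi$, and let the target task be $(Q,Q)$. Draw $X_1,\dots,X_M$ independently from $Q$, show the first $n$ to the procedure, and let $\widehat Q_M$ be the empirical distribution of all $M$. Then
$$\mathbb P\big(T(\widehat Q_M)\in\widehat I\big)\ge1-\alpha-2\varepsilon.$$
In particular, suppose $T$ takes values in a metric space and $\operatorname{diam}\widehat I\le\rho$ with probability at least $1-\alpha$ under $\Pi$. Then
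$$\mathbb P\big(\operatorname{dist}(T(\widehat Q_M),T(Q))\le\rho\big)\ge1-3\alpha-3\varepsilon.$$

*Proof.* See Appendix A.4. ∎

So even when the simulator is exact on the target and on almost all other tasks, a valid set must cover the estimate that $M$ real observations would give. The hard population depends on neither the parameter nor the procedure.

### 4.2 The Minimax Rate

We return to the response distribution on $[d]$.

**Theorem 3 (Minimax diameter).** There is $J_0$, depending only on $\alpha$, such that for all $J\ge J_0$, $N\ge2$, $d\ge2$, $0\le n\le N/2$ and $\kappa\in[1,\infty]$,
$$\rho^*\asymp1\wedge\sqrt{\frac d{n+(\kappa\wedge W)}}.$$
The rate is attained by a ball (2) calibrated with the signed proxy.

*Proof.* See Appendix A.5. ∎

The proof also shows that an oracle who knows $\Pi$ has worst-case diameter of order $1\wedge\sqrt{d/(n+\kappa)}$ over $\mathcal F(\kappa)$. Whenever this is small, a learner matches the oracle if and only if $\kappa\lesssim W$. There are three regimes.

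| Number of categories | Certifiable worth $W$ | Squared diameter $d/W$ |
|---|---|---|
| $d\le L$ | $NLd$ | $1/(NL)$ |
| $L\le d\le N^2/L$ | $NL^{3/2}\sqrt d$ | $\sqrt d/(NL^{3/2})$ |
| $d\ge N^2/L$ | $N^2L$ | $d/(N^2L)$ |

**Remark 2 (Sources of the gain).** The usual reference sets give worth of order $N$. Testing each task, instead of estimating it, gives the case $L\asymp1$ of the table. Pooling tasks then contributes a further factor between $L$ and $L^{3/2}$. In the first regime, the whole distribution is certified as precisely as a single proportion.

**Remark 3 (Sharpness of the ceiling).** Take $\kappa=\infty$ and $d=\lceil N^2/L\rceil$. Theorem 3 gives diameter of order $1/L$. At the uniform distribution, the plug-in estimator needs order $dL^2\asymp N^2L$ observations for this accuracy. Hence the order of $M$ in Theorem 2 cannot be reduced.

**Remark 4 (Unlimited tasks).** If $J\ge e^N$ and $\kappa=\infty$, a small diameter $\rho$ can be certified exactly when $N$ is at least of order
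$$\rho^{-1}+(d/\rho^2)^{1/3}.$$
Estimating one task to that accuracy takes order $d/\rho^2$ observations. For constant $\rho$, the exponent $1/3$ is the one known for quantum uniformity testing (Bravyi, Harrow and Hassidim, 2011).

## 5 Discussion

Historical tasks can certify much more synthetic information than any one of them contains. The amount is polynomial in the number of real observations per task, but only polylogarithmic in the number of tasks. When some tasks may be exceptional, collecting more observations per task is therefore the more effective way to extend the frontier. For the response distribution, weighting and counting synthetic observations is already rate-optimal, and only the coverage proxy has to change.

These results concern rates. The constants are large, and we make no claim of a numerical advantage at current survey sizes. Theorem 2 applies to every parameter, but particular parameters can have a lower limit, as the binary case shows. Finding that limit for a given functional, and finding proxies with good constants, remain open.

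## Appendix A: Proofs

### A.1 Proof of Lemma 1

We first treat a single Poisson count. Fix $w\ge1$ and $\mu_0\ge0$, and put $x_0=\sqrt{w+\mu_0}$ and $v_0=\sqrt{\mu_0}/x_0$. For $z\in\mathbb C$ and $b\ge0$, define
$$\vartheta(z)=\frac{\pi(z-x_0)}{4x_0},\qquad g_b(z)=\cos^2\vartheta(z)\,e^{-b(z-x_0)^2}+\sin^2\vartheta(z)\,e^{-b(z+x_0)^2}.$$

**Claim 1.** There is an absolute constant $C_1\ge1$ such that the following holds for $w=32C_1$ and $0\le b\le b_0:=1/(16C_1)$. There is a function $f_b$ such that, for every $\mu\ge0$ and $X\sim\mathrm{Poi}(\mu)$,
$$\mathbb Ef_b(X)=g_b(\sqrt{w+\mu}),\qquad\mathbb Ef_b(X)^2\le1+2C_1b^2v_0^4.$$

*Proof.* Since $\vartheta(-z)=-\vartheta(z)-\pi/2$, the entire function $g=g_b$ is even. Hence $g(z)=G(z^2-w)$ for an entire function $G$. This $G$ has real Taylor coefficients and exponential type, so $|G^{(j)}(0)|$ grows at most geometrically. Define
$$f(X)=f_b(X)=\sum_{j\le X}\binom XjG^{(j)}(0).$$
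Because $\mathbb E\binom Xj=\mu^j/j!$, we have $\mathbb Ef(X)=G(\mu)$.

Let $\xi$ be a standard complex Gaussian, so that $|\xi|^2\sim\mathrm{Exp}(1)$, and let $\zeta=\mu+\sqrt\mu\,\xi$. Then
$$\mathbb E(1+s)^X(1+t)^X=e^{\mu(s+t+st)}=\mathbb Ee^{s\zeta+t\bar\zeta}.$$
Compare coefficients of $s^it^j$, multiply by $G^{(i)}(0)G^{(j)}(0)$, and sum. The sums converge absolutely, and the same argument applies to $1-G$. We obtain
$$\mathbb Ef(X)^2=\mathbb E|g(z)|^2,\qquad\mathbb E(1-f(X))^2=\mathbb E|1-g(z)|^2,\tag{5}$$
where $z$ is a square root of $w+\zeta$ with $\operatorname{Re}z\ge0$.

Write $x=\sqrt{w+\mu}$, $v=\sqrt\mu/x\le1$, $\tau=|x-x_0|$ and $y=\operatorname{Im}z$. Since $|z+x|\ge x$,
$$|y|\le|z-x|\le v|\xi|.$$
We have $|\cos\vartheta(z)|\le e^{|y|}$ and $|\sin\vartheta(z)|\le(1\wedge|\vartheta(z)|)e^{|y|}$. Together with $|z+x_0|\le|z-x_0|+2x_0$, this gives
$$|\sin\vartheta(z)|\,|z+x_0|\le(1+\pi/2)\,|z-x_0|\,e^{|y|}.\tag{6}$$
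Also, $|1-e^{-b(z\pm x_0)^2}|\le b|z\pm x_0|^2e^{by^2}$. Therefore
$$|1-g(z)|\le8b\,|z-x_0|^2e^{2|y|+by^2}\le8b\,(\tau+v|\xi|)^2e^{2|\xi|+b|\xi|^2}.$$
It follows that, for all $w\ge1$ and $b\le1/4$,
$$\mathbb E(1-f(X))^2\le C_1b^2(\tau^4+v^4)$$
with an absolute constant $C_1\ge1$. This defines $C_1$. As $v^2=1-w/x^2$ is 2-Lipschitz in $x\ge\sqrt w$, we also have $v^4\le2v_0^4+8\tau^2$.

Suppose first that $b\tau^2\le1/(2C_1)$. Then $1-g(x)\ge1-e^{-b\tau^2}\ge b\tau^2/2$, so
$$\begin{aligned}\mathbb Ef^2&=1-2(1-g(x))+\mathbb E(1-f)^2\\&\le1-b\tau^2+C_1b^2\tau^4+8C_1b^2\tau^2+2C_1b^2v_0^4\ \le\ 1+2C_1b^2v_0^4.\end{aligned}$$

Suppose instead that $b\tau^2>1/(2C_1)$. Since $\operatorname{Re}z\ge0$,
$$\operatorname{Re}(z+x_0)^2\ge\operatorname{Re}(z-x_0)^2\ge\tau^2/2-|z-x|^2.$$
Moreover, $|\cos\vartheta(z)|^2+|\sin\vartheta(z)|^2=\cosh(\pi y/(2x_0))\le e^{2|\xi|^2/w}$. By (5),
$$\mathbb Ef^2\le e^{-b\tau^2}\,\mathbb Ee^{(2b+4/w)|\xi|^2}\le\frac{e^{-1/(2C_1)}}{1-1/(4C_1)}\le1.\qquad∎$$

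We now construct the proxy. Let $D=\lfloor L/100\rfloor$. Choose $L_0=L_0(\eta)$ so that $L\ge L_0$ implies $D^2\ge8/\eta$ and $2e^{-L/100}\le\eta/2$. Take $J_\eta\ge e^{L_0}$ and $C_\eta\ge L_0^2$. If $L<L_0$, then $N<L_0$, so (3) forces $r\ge1$ and $h=1$ works. Assume from now on that $L\ge L_0$.

**Step 1: Make the center uniform.** Split category $i$ into $\lfloor dP_0(i)\rfloor+1$ cells, and add empty cells to reach $2d$ in total. Let $\mathsf SP$ spread each mass $P(i)$ evenly over its cells. All entries of $\mathsf SP_0$ are at most $1/d$, so $d^{-1}\mathbf 1-\mathsf SP_0$ is a probability vector.

With probability $1/2$, send an observation to a random one of its cells. Otherwise replace it by a draw from $d^{-1}\mathbf 1-\mathsf SP_0$. The output has law
$$P'=\frac1{2d}\mathbf 1+\frac12\mathsf S(P-P_0).$$
For now, apply this map to $N'\sim\mathrm{Poi}(\nu)$ observations, where $\nu=N/4$. The cell counts $X_1,\dots,X_{2d}$ are independent Poisson variables with means $\mu_j=\nu P'(j)$.

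Set $\mu_0=\nu/(2d)$, $x_j=\sqrt{w+\mu_j}$, and
$$\Delta=\sum_{j=1}^{2d}(x_j-x_0)^2,\qquad\Gamma=\frac{\nu^2}{8dx_0^2}.$$
Then
$$\Gamma\,\mathrm{TV}(P,P_0)^2\le\Delta\le2d\,\Gamma\,\|P-P_0\|_2^2.\tag{7}$$
The first inequality is Cauchy–Schwarz, using $\sum_j|\mu_j-\mu_0|=\nu\,\mathrm{TV}(P,P_0)$ and $\sum_j(x_j+x_0)^2\le8dx_0^2$. The second uses $|x_j-x_0|\le|\mu_j-\mu_0|/x_0$ and $\|\mathsf S(P-P_0)\|_2\le\|P-P_0\|_2$.

**Step 2: Estimate a Laplace transform.** For the analysis, take independent signs with $\mathbb P(\sigma_j=1)=\cos^2\vartheta(x_j)$, and let
$$Z=\sum_{j=1}^{2d}(\sigma_jx_j-x_0)^2.$$
Always $Z\ge\Delta$, and (6) at $z=x_j$ gives $\mathbb EZ\le8\Delta$.

Let $H_b=\prod_jf_b(X_j)$ and $b_*=b_0\min\{1,v_0^{-2}\sqrt{D/d}\}$. For $0\le b\le b_*$, Claim 1 gives
$$\mathbb EH_b=\mathbb Ee^{-bZ},\qquad\mathbb EH_b^2\le\exp(4C_1db^2v_0^4)\le e^D.\tag{8}$$
Set $\beta=8/(\eta D\Gamma r^2)$. Since $1/\Gamma=4/\nu+8wd/\nu^2$ and $v_0^2/\Gamma=4/\nu$,
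$$\frac1{D\Gamma b_*}=\frac1{b_0}\max\Big\{\frac4{\nu D}+\frac{8wd}{\nu^2D},\ \frac{4\sqrt d}{\nu D^{3/2}}\Big\}.$$
By (3), this is at most an absolute constant times $d/W$. Thus $\beta\le b_*$ once $C_\eta$ is large enough.

**Step 3: Sharpen and truncate.** Define the polynomial $\phi(u)=\sum_{i<D}\phi_iu^i$ by
$$\phi(\cos^2\theta)=\Big(\frac{\sin D\theta}{D\sin\theta}\Big)^2.$$
The recurrence for Chebyshev polynomials of the second kind gives $\sum_i|\phi_i|\le9^D$. On $[0,1]$ we have $0\le\phi\le1$, $\phi(1)=1$, and
$$1-D^2(1-u)\le\phi(u)\le\frac1{D^2(1-u)}.$$
The lower bound follows from Markov's inequality for polynomial derivatives.

Let $V=\sum_{i<D}\phi_iH_{i\beta/D}$. By (8),
$$\mathbb EV=\mathbb E\phi(e^{-\beta Z/D})\in[0,1],\qquad\mathbb EV^2\le e^{6D}.$$
If $\mathrm{TV}(P,P_0)>r$, then $Z\ge\Gamma r^2$ by (7). Using $1-e^{-a}\ge(1\wedge a)/2$,
$$\mathbb EV\le\max\Big\{\frac2{D^2},\frac2{D\beta\Gamma r^2}\Big\}\le\frac\eta4.$$
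For every $P$, (7) also gives
$$\mathbb EV\ge1-D\beta\,\mathbb EZ\ge1-\frac{128\,d\,\|P-P_0\|_2^2}{\eta r^2}.$$

Finally, put $h=V\cdot\mathbf 1\{N'\le N/2,\ |V|\le J^{1/4}\}$. This uses at most $N/2$ observations. The Poisson Chernoff bound gives $\mathbb P(N'>N/2)\le e^{-N/12}$, so
$$|\mathbb Eh-\mathbb EV|\le e^{6D}J^{-1/4}+e^{3D-N/24}\le2e^{-L/100}\le\eta/2.$$
Taking $C_\eta\ge128/\eta$ completes the proof. ∎

### A.2 Proof of Theorem 1

The proxies are independent across tasks. For each configuration, Hoeffding's inequality gives
$$\mathbb P\big(|\widehat p_n-\mathbb E\widehat p_n|>\eta\big)\le2e^{-\eta^2\sqrt J/2}.\tag{9}$$
With probability at least $1-\delta$, all these deviations are at most $\eta$. We work on this event.

Given the task, the held-out observations are independent of the ball. Lemma 1 therefore yields $\mathbb E\widehat p_n\le p_n+\eta$, which also holds for the zero proxy. Every accepted configuration thus has $p_n\ge1-\alpha$. For $k=0$, Markov's inequality and $\mathrm{TV}^2\le\frac d4\|\cdot\|_2^2$ bound the miscoverage by $1/(4A_0^2)\le\alpha$. This proves (i).

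For (ii), let $\lambda k\le\kappa\wedge W$ and $m=n+\lambda k$. Note that $\lambda k\le W$ implies $m\le2W$, so Lemma 1 applies wherever the algorithm invokes it. On a task with $\|P-Q\|_2^2\le1/\kappa$,
$$\mathbb E\|\widehat P_{\lambda,k}-P\|_2^2\le\frac{n+\lambda^2k}{m^2}+\frac{(\lambda k)^2}{m^2\kappa}\le\frac2m.\tag{10}$$
Since $2C_\eta/A_0^2=\eta$, Lemma 1 gives
$$\mathbb E\widehat p_n(\lambda,k)\ge(1-\alpha/2)(1-\eta)-\eta\ge1-\alpha+3\eta.$$
So every such configuration is accepted. The condition $\lambda k\le\kappa\wedge W$ is preserved when $\lambda$ or $k$ decreases, which proves (ii). ∎

### A.3 Two Indistinguishable Populations

Fix $Q$, and let $\ell$ be as in (4). Let $(\pi_t)_{t\in\mathcal T}$ be priors on the real distribution, with $\pi_0=\delta_Q$. Write $F(t)=\int P^{\otimes N}\,d\pi_t(P)$.

**Lemma 2.** Suppose $F$ agrees on $\mathcal T$ with a polynomial of degree at most $N$ whose coefficients are finite signed measures. Suppose $\|F(z)\|_1\le e^\ell$ for all complex $|z|\le R$. Let $A=10\ell^2/R$, and assume one of the following:

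(a) $\mathcal T=[0,R/10]$;

(b) $\mathcal T=\{0,1,\frac12,\frac13,\dots\}$ and $A\ge6\ell^3$.

Then for every $t\in\mathcal T$ with $t\le\varepsilon/(4A)$, there are priors
$$\pi^0\ge(1-\varepsilon)\delta_Q,\qquad\pi^1\ge(1-\varepsilon)\pi_t$$
under which the laws of the real data from $J+1$ independent tasks, with $N$ observations each, are within $\varepsilon/2$ in TV.

*Proof.* For $i\in[\ell]$, let $m_i=A/i^2$ in case (a) and $m_i=\lceil A/i^2\rceil$ in case (b). Put $t_0=0$ and $t_i=1/m_i$. These nodes lie in $\mathcal T\cap[0,R/10]$, and $t\le t_1$. For $i\ne j$,
$$|A/i^2-A/j^2|\ge A/(i^2\ell).\tag{11}$$
In case (b) the right side is at least 6, so the nodes are distinct in both cases.

Let $a_0,\dots,a_\ell$ be the Lagrange interpolation weights at $t$, which sum to one. For $i\ge1$,
$$|a_i|\le t\,m_i\prod_{j\in[\ell]\setminus\{i\}}\frac{m_i}{|m_i-m_j|}.\tag{12}$$
In case (a), the right side equals
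$$\frac{2At}{i^2}\cdot\frac{(\ell!)^2}{(\ell-i)!\,(\ell+i)!}=\frac{2At}{i^2}\prod_{j=1}^i\Big(1-\frac i{\ell+j}\Big)\le\frac{2At}{i^2}e^{-i^2/(2\ell)}.$$
In case (b), rounding multiplies $m_i$ by at most $1+i^2/A$. By (11), it multiplies each $|m_i-m_j|$ by at least $1-i^2\ell/A\ge e^{-2i^2\ell/A}$. So the right side of (12) grows by a factor of at most $e^{3i^2\ell^2/A}\le e^{i^2/(2\ell)}$. In both cases,
$$\sum_{i\ge1}|a_i|\le2At\sum_{i\ge1}i^{-2}\le\varepsilon.$$

Next, Hermite's formula for the interpolation error reads
$$F(t)-\sum_{i=0}^\ell a_iF(t_i)=\frac1{2\pi\mathrm i}\oint_{|z|=R}\frac{F(z)}{z-t}\prod_{j=0}^\ell\frac{t-t_j}{z-t_j}\,dz.$$
Its norm is at most $\frac{10}9\,9^{-\ell-1}e^\ell\le e^{-\ell}$. If $\ell<N$, this is at most $\varepsilon/(J+1)$. If $\ell=N$, the interpolation is exact.

Let $a=\sum_{i\ge1}a_i^-\le\varepsilon$, and define
$$\pi^0=\frac{a_0\delta_Q+\sum_{i\ge1}a_i^+\pi_{t_i}}{1+a},\qquad\pi^1=\frac{\pi_t+\sum_{i\ge1}a_i^-\pi_{t_i}}{1+a}.$$
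These are probability measures, and in each the sum over $i\ge1$ carries mass at most $\varepsilon$. Their single-task laws are within $\varepsilon/\{2(J+1)\}$ in TV. Subadditivity over $J+1$ tasks finishes the proof. ∎

Let $\Pi^0$ and $\Pi^1$ be the populations with these priors and with synthetic distribution $Q$ on every task. Synthetic data cannot help to distinguish them.

### A.4 Proof of Theorem 2

Let $\pi_{1/m}$ be the law of the empirical distribution of $m$ draws from $Q$. Sampling from it $N$ times selects $N$ uniform indices in $[m]$, whose coincidences define a partition $\mathcal B$ of $[N]$. With $t=1/m$,
$$F(t)=\sum_{\mathcal B}t^{N-|\mathcal B|}\prod_{i=0}^{|\mathcal B|-1}(1-it)\;Q_{\mathcal B}.$$
Here $Q_{\mathcal B}$ is the law of a vector that is constant on blocks, with independent $Q$-distributed values across blocks. The formula also holds at $t=0$, and it is a polynomial of degree less than $N$.

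Build the partition one element at a time, with $t$ replaced by a complex $z$. When there are $b$ blocks, joining a given block multiplies the weight by $z$, and opening a new block multiplies it by $1-bz$. Hence
$$\|F(z)\|_1\le\prod_{i=0}^{N-1}(1+2i|z|)\le e^{N^2|z|}.$$
Lemma 2(b) applies with $R=\ell/N^2$, $A=10N^2\ell\ge6\ell^3$ and $t=1/M$. We take $\Pi=\Pi^0$.

Under $\Pi^1$, the miscoverage probability is at most $\alpha$. We change the experiment in three steps.

1. Draw the historical tasks from $\Pi^0$. This costs at most $\varepsilon/2$.
2. Draw the target's real distribution from $\pi_{1/M}$ instead of $\pi^1$. This costs at most $\varepsilon$. The target parameter is now $T(\widehat Q_M)$.
3. Select the $n$ target observations from the $M$ points without replacement. This costs at most $n^2/(2M)\le\varepsilon/2$. By exchangeability, we may take them to be the first $n$ points.

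This proves the first statement.

For the second, under $\Pi$ the set covers its target and has diameter at most $\rho$ with probability at least $1-2\alpha$. Replacing the target by $(Q,Q)$ costs at most $\varepsilon$. A union bound with the first statement completes the proof. ∎

### A.5 Proof of Theorem 3

**Upper bound.** Use the single configuration $\lambda=1$, $k=\lfloor\kappa\wedge W\rfloor$. Report the ball (2) if $\widehat p_n\ge1-\alpha+2\eta$, and the whole simplex otherwise. Choose $J_0\ge J_\eta$ so that the right side of (9) is at most $\alpha$.

If $p_n\ge1-\alpha$, coverage holds because the output always contains the ball. Otherwise, Appendix A.2 shows that the simplex is reported with probability at least $1-\alpha$. So the procedure is valid. On $\mathcal F(\kappa)$, the same appendix shows that the ball is reported with probability at least $1-\alpha$. Its diameter has the claimed order.

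An oracle who knows that $\Pi\in\mathcal F(\kappa)$ can use any $k\le\kappa$ without calibration, by (10) and Markov's inequality.

**Lower bound in terms of $n+\kappa$.** Let $d'=\lfloor d/2\rfloor$, and let $Q$ be uniform on $[2d']$. For $\sigma\in\{\pm1\}^{d'}$ and $s\in[0,1]$, let $P_{\sigma,s}$ give masses $(1\pm s\sigma_i)/(2d')$ to the $i$th pair of categories, as in Paninski (2008).

Take $s^2=\frac1{100}\min\{1,d'/(n+\kappa)\}$ and $\sigma$ uniform. Since $\|P_{\sigma,s}-Q\|_2^2=s^2/(2d')$, this population lies in $\mathcal F(\kappa)$. Flipping one sign changes $P_{\sigma,s}$ by at most $2s^2/d'$ in squared Hellinger distance $\sum(\sqrt p-\sqrt{p'})^2$. It therefore changes the law of the target sample by at most $\sqrt{2ns^2/d'}<0.15$ in TV. The historical data are independent of the target's signs. So every estimator gets each sign wrong with probability more than $0.4$, even if it knows $\Pi$.

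Suppose a set has coverage $1-\alpha$ and has diameter at most $s/10$ with probability at least $1-\alpha$. Choose $\widehat\sigma$ with $P_{\widehat\sigma,s}\in\widehat I$ whenever possible. The distance $\mathrm{TV}(P_{\sigma,s},P_{\widehat\sigma,s})$ is $s$ times the fraction of wrong signs. The expected fraction is thus at most $0.1+2\alpha\le0.3$, a contradiction. Hence $(\rho^*)^2\gtrsim1\wedge d/(n+\kappa)$.

**Lower bound in terms of $W$.** Set $\varepsilon=\alpha/2$, so that $\ell\asymp L$. We first show that, in the setting of Lemma 2,
$$\pi_t\big(\mathrm{TV}(P,Q)\ge\rho\big)\ge\tfrac12\quad\Longrightarrow\quad\rho^*\ge\rho.\tag{13}$$
Under $\Pi^1$, a valid set contains a point at distance at least $\rho$ from $Q$ with probability at least $(1-\varepsilon)/2-\alpha$. Passing to $\Pi^0$ costs at most $\varepsilon/2$. Under $\Pi^0$, the set also contains $Q$ with probability at least $1-\alpha-\varepsilon$. So its diameter is at least $\rho$ with probability at least $\frac12-3\alpha>\alpha$. Since $\Pi^0\in\mathcal F(\infty)\subseteq\mathcal F(\kappa)$, this proves (13). We apply it to two families.

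*Paired perturbations.* Let $Q$ be uniform on $[2d']$, and let $\pi_t$ be the law of $P_{\sigma,\sqrt t}$ for uniform $\sigma$. By symmetry, $F$ is a polynomial in $t$ of degree at most $N/2$. Let $S$ be the average of $d'$ independent uniform signs. Cauchy–Schwarz gives
$$\|F(z)\|_1^2\le\sum_{\mathbf x\in[2d']^N}\frac{|F(z)(\mathbf x)|^2}{Q^{\otimes N}(\mathbf x)}=\mathbb E(1+|z|S)^N.$$
All moments of $S$ are nonnegative, so this is at most
$$\mathbb Ee^{N|z|S}\le\exp\Big(\min\Big\{N|z|,\frac{N^2|z|^2}{2d'}\Big\}\Big).$$
Lemma 2(a) therefore applies with $R=\min\{1,\max(\ell,\sqrt{d'\ell})/N\}$ and $t=\varepsilon R/(40\ell^2)$. Since $\mathrm{TV}(P_{\sigma,\sqrt t},Q)=\sqrt t/2$, (13) gives $(\rho^*)^2\gtrsim R/\ell^2$.

This always yields the first term of (3), and it yields the second when $d'\ell\le N^2$. When $d'\ell>N^2$, the second term is at most a constant times the third.

*Empirical distributions.* If $d<256$, the third term of (3) is at most a constant times the first. So assume $d\ge256$, and let $Q$ be uniform on $[d]$. Use the family of Appendix A.4 with $M=\lceil40N^2\ell/\varepsilon\rceil$.

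If $M\le d/2$, then $\mathrm{TV}(\widehat Q_M,Q)\ge1/2$ always. Otherwise, let $B$ be a centered $\mathrm{Bin}(M,1/d)$ variable. It satisfies $\mathbb EB^2\ge M/(2d)\ge1/4$ and
$$\mathbb EB^4\le3(\mathbb EB^2)^2+\mathbb EB^2\le7(\mathbb EB^2)^2.$$
Hölder's inequality gives $\mathbb E|B|\ge\sqrt{\mathbb EB^2/7}$, so
$$\mathbb E\,\mathrm{TV}(\widehat Q_M,Q)=\frac d{2M}\mathbb E|B|\ge\frac18\sqrt{\frac dM}.$$
By the Efron–Stein inequality, the variance of this distance is at most $1/(2M)$. Chebyshev's inequality shows that the distance is at least $\frac1{16}\sqrt{d/M}$ with probability at least $1-128/d\ge1/2$. By (13), $(\rho^*)^2\gtrsim1\wedge d/(N^2L)$.

The two families together give $(\rho^*)^2\gtrsim1\wedge d/W$. Combining this with the bound in terms of $n+\kappa$ proves the theorem. ∎
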